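# On Pareto-Improving and Pareto-Optimal Prediction Horizons in Generic Discrete-Time LQ Games

Claude

*Autonomous unpublished manuscript*

**Abstract** In a linear-quadratic (LQ) dynamic game, each player can approximate a feedback Nash equilibrium (FNE) by planning over its own finite prediction horizon. Huang, Yang, Mu and Mei observed numerically that a profile of such horizons may give every player a lower cost than the FNE itself. We ask how many profiles do so. We consider games with zero references whose coupled Riccati iteration converges from zero terminal cost to a stabilizing solution, and we exclude a Lebesgue null set of parameters and initial states. First, we prove that the iteration approaches its limit along a single real mode or a single pair of complex modes. Second, we identify the Pareto-improving profiles up to a set of density zero. Their density exists and is at most $1/2$ for any number of players. Third, for two players this density is exactly $0$, $1/8$ or $1/2$, and the density of Pareto-optimal profiles is exactly $0$ or $1/4$. Fourth, each of these values occurs on a set of games of positive measure in every dimension. The null set is needed: in an explicit exceptional game, the Pareto-improving profiles have density one.

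## 1 Introduction

The feedback Nash equilibrium (FNE) is a basic solution concept for linear-quadratic (LQ) dynamic games [1]. Its infinite-horizon version is hard to compute, which has led to iterative methods [2] and to receding-horizon approximations. In the finite-horizon strategy of Huang et al. [3], player $i$ repeatedly solves a $T^i$-stage game with zero terminal cost and applies its first action. The horizons may differ across players. Under explicit parameter conditions, they bound the absolute gap between each player's cost and its FNE cost by a quantity that decays geometrically in the shortest horizon.

In single-agent control, an approximation can only lose against the optimum. In a game the gap may have either sign. In a four-player tracking example in [3], the profile $(5,5,5,6)$ is better than the limiting FNE for all players. The authors point out that their theory neither says when such improvements exist nor identifies the Pareto-optimal profiles. We ask a quantitative version of these questions: *what fraction of all horizon profiles is Pareto improving, and what fraction is Pareto optimal?*

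The welfare effects of limited foresight have been studied in particular models. Van den Broek [4] and Saltari et al. [5] examine moving horizons in debt stabilization games. Benchekroun and Martín-Herrán [6] compare myopic and farsighted countries in a pollution game. Jehiel [7] shows that limited foresight can force cooperation in a repeated prisoner's dilemma. However, these works do not describe the set of improving profiles in a general LQ game.

Such a description requires the direction in which the Riccati iteration approaches its limit. Nortmann et al. [2] give Jacobian conditions for the local convergence of related iterations. Salizzoni et al. [8] relate fixed points and cycles of the iteration to equilibria. Recent work [9] obtains rates for the open-loop recursion from a spectral gap, and notes that no comparable result is available for the feedback recursion. We assume convergence of the feedback recursion and determine its generic asymptotic form.

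Two known ideas enter our analysis. One is that a small deviation from equilibrium has a second-order effect on the deviator and a first-order effect on the others, as in Akerlof and Yellen [10] and Dubey [11]. The other is the use of equidistribution to count the signs of an oscillating sequence, as in Bell and Gerhold [12]. They show that the positivity set of a linear recurrence can have any density in $[0,1]$. The freedom comes from several characteristic roots of equal modulus. Such coincidences persist under perturbation in single-agent Riccati iterations: a complex closed-loop eigenvalue $f$ produces the three modes $f^2$, $|f|^2$ and $\bar f^2$. Our main technical step is to prove that strategic interaction generically removes them.

As in the theory of [3], references are zero, and the iteration is assumed to converge to a stabilizing solution. For almost every such game we prove three results. First, the gains converge along one nondegenerate mode. Second, the improving profiles have an explicit density of at most $1/2$. Apart from a set of density zero, their second-shortest horizon is less than twice their shortest. Third, for two players the densities of improving and optimal profiles form one of the pairs
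$$(1/8,\,0),\qquad (1/2,\,0),\qquad (0,\,1/4),\qquad (0,\,0).$$
We then show that each pair occurs on a set of positive measure, even under the parameter conditions of [3].

Section 2 recalls the model, and Section 3 states the main results. Section 4 gives two exact examples, and Section 5 concludes. The proofs are in Appendices A–E.

## 2 Preliminaries: LQ Games and Finite-Horizon Strategies

**Basic Notations** Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and let $\overline{\mathbb N}=\mathbb N_+\cup\{\infty\}$. We write $\operatorname{col}$ for vertical stacking, $e_a$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The density of $\mathcal A\subseteq\mathbb N_+^N$ is
$$\operatorname{dens}\mathcal A=\lim_{\ell\to\infty}\ell^{-N}\,\bigl|\mathcal A\cap\{1,\dots,\ell\}^N\bigr|,$$
when the limit exists.

**Game Setup** The state $x_t\in\mathbb R^n$ and the output $y_t\in\mathbb R^p$ satisfy
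$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t. \tag{1}$$
Here $u_t=\operatorname{col}(u_t^1,\dots,u_t^N)$ with $u_t^i\in\mathbb R^{m_i}$, $B=[B^1,\dots,B^N]$ and $D=[D^1,\dots,D^N]$. Player $i$ has the cost
$$\frac12\sum_{t\ge1}(\delta^i)^{t-1}\bigl[y_t^\top Q^iy_t+u_t^\top R^iu_t\bigr],\qquad R^i=\operatorname{diag}(R^{i1},\dots,R^{iN}), \tag{2}$$
where $Q^i\succeq0$, $R^{ij}\succeq0$, $R^{ii}\succ0$ and $\delta^i\in(0,1]$. Let $V^i(K)\in[0,\infty]$ be this cost under $u_t=Kx_t$.

For fixed dimensions, let $\Theta$ be the set of all games $\theta=(A,B,C,D,Q,R,\delta,x_1)$. The initial state is part of the data. We also consider the standard class $\Theta_0$, in which $p\ge n$, $D=0$, $\delta^i=1$, and $R^{ij}=0$ for $j\ne i$. Each class carries Lebesgue measure on its free parameters.

**The Riccati Iteration** Given symmetric matrices $P=(P^1,\dots,P^N)$, put $F=A+BK$ and $G=C+DK$, and consider
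$$R^{ii}K^i+(D^i)^\top Q^iG+\delta^i(B^i)^\top P^iF=0,\qquad i\in\mathcal N. \tag{3}$$
This is a linear system in $K$, with coefficient matrix $H(P)$. If $H(P)$ is invertible, let $K=\mathcal K(P)$ be the solution and define
$$\Phi^i(P)=G^\top Q^iG+K^\top R^iK+\delta^iF^\top P^iF. \tag{4}$$
The iteration is $P^{[0]}=0$, $P^{[k+1]}=\Phi(P^{[k]})$.

**Condition 1.**

(i) *Invertibility:* every $H(P^{[k]})$ is invertible.

(ii) *Convergence:* $P^{[k]}\to P^*$ and $\mathcal K(P^{[k]})\to K^*$.

(iii) *Stability:* $A+BK^*$ is Schur stable.

This is the condition used in [3], with Schur stability in place of a norm bound. We call $K^*$ the limiting FNE. A player with horizon $t$ uses the gain $K^i(t)=\mathcal K^i(P^{[t-1]})$, and we set $K^i(\infty)=K^{i*}$. For a profile $T\in\overline{\mathbb N}^N$, define
$$K(T)=\operatorname{col}_i K^i(T^i),\qquad T_h=\min_iT^i,\qquad d^i(T)=V^i(K(T))-V^i(K^*).$$

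**Lemma 1** ([3, Section 3]). *Let $q=\max_i\|Q^i\|_2$ and*
$$\kappa=\frac{\bigl(q\max_i\sum_j\|R^{ij}\|_2\bigr)^{1/2}}{\min_i\lambda_{\min}(R^{ii})}.$$
*Suppose that*
$$\|A\|_2<1,\qquad \|A\|_2+5\kappa\|C\|_2\sum_i\|B^i\|_2\le1,\qquad 5\kappa\sum_i\|D^i\|_2\le1. \tag{5}$$
*Put $\bar M=2q\|C\|_2^2/(1-\|A\|_2^2)$ and $\bar\rho=(1+9\|A\|_2)/10$. Then Condition 1 holds. On the set $\{0\preceq P^i\preceq\bar MI,\ i\in\mathcal N\}$, the matrix $H(P)$ is invertible and $P^*$ is the only fixed point of $\Phi$. Moreover, $\max_i\|P^{[k],i}-P^{i*}\|_2\le\bar M\bar\rho^{\,k}$, and $\|A+BK(T)\|_2\le\bar\rho$ for every profile $T$.*

We call $(P,K)$ a *stabilizing solution* if (3) holds, $P^i$ equals the right side of (4), and $F$ is Schur stable. Under Condition 1, $(P^*,K^*)$ is one. For a stabilizing solution, define
$$E^{ij}=R^{ij}K^j+(D^j)^\top Q^iG+\delta^i(B^j)^\top P^iF,\qquad M^i=R^i+D^\top Q^iD+\delta^iB^\top P^iB.$$
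Then $E^{ii}=0$, $M^i\succeq0$, and the diagonal block $M^i_{ii}$ is positive definite. Let $\Sigma^i(K)=\sum_{t\ge1}(\delta^i)^{t-1}x_tx_t^\top$ under $u_t=Kx_t$, and let $\partial_j$ denote differentiation in $K^j$. The next lemma collects standard identities.

**Lemma 2.** *Let $(P,K)$ be a stabilizing solution. If $K+\Delta$ is stabilizing, then*
$$V^i(K+\Delta)-V^i(K)=\operatorname{tr}\Bigl[\Bigl(\sum_{j\ne i}(E^{ij})^\top\Delta^j+\tfrac12\Delta^\top M^i\Delta\Bigr)\Sigma^i(K+\Delta)\Bigr]. \tag{6}$$
*For $j\ne i$, the derivatives at $K$ are*
$$\begin{aligned}\partial_jV^i[Y^j]&=\operatorname{tr}\bigl[(E^{ij})^\top Y^j\Sigma^i\bigr],\\ \partial_i\partial_jV^i[Y^i,Y^j]&=\operatorname{tr}\bigl[(Y^i)^\top M^i_{ij}Y^j\Sigma^i\bigr]+\operatorname{tr}\bigl[(E^{ij})^\top Y^j\,\partial_i\Sigma^i[Y^i]\bigr].\end{aligned} \tag{7}$$
*If $H(P)$ is invertible, then $Y=\mathcal K'(P)X$ and the Jacobian $\mathcal J=\Phi'(P)$ satisfy*
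$$\begin{aligned}Y&=-H(P)^{-1}\operatorname{col}_j\bigl(\delta^j(B^j)^\top X^jF\bigr),\\ (\mathcal JX)^i&=\delta^iF^\top X^iF+\sum_{j\ne i}\bigl[(Y^j)^\top E^{ij}+(E^{ij})^\top Y^j\bigr].\end{aligned} \tag{8}$$

The proof is in Appendix A. We extend (7) and (8) to complex directions by linearity in each argument.

## 3 Pareto Comparisons Between Horizon Profiles

**Definition 1.** A profile $T\in\overline{\mathbb N}^N$ is *Pareto improving* if $d^i(T)<0$ for all $i$. A profile $S$ *dominates* $T$ if $d^i(S)\le d^i(T)$ for all $i$, with at least one strict inequality. A profile is *Pareto optimal* if no $S\in\overline{\mathbb N}^N$ dominates it. Let $\mathcal I$ and $\mathcal O$ be the sets of improving and optimal profiles in $\mathbb N_+^N$.

### 3.1 Generic Asymptotics of the Riccati Iteration

We describe these sets under the following condition.

**Condition 2.**

(i) *Single mode:* there are $\lambda\in\mathbb C$ with $0<|\lambda|<1$ and complex matrices $Y^j$ such that
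$$K^j(t)=K^{j*}+\operatorname{Re}(\lambda^tY^j)+o(|\lambda|^t),\qquad j\in\mathcal N. \tag{9}$$
Either $\lambda$ and all $Y^j$ are real, or $(\arg\lambda)/\pi$ is irrational.

(ii) *First-order effects:* $\Sigma^i(K^*)\succ0$ and $c_{ij}:=\partial_jV^i(K^*)[Y^j]\ne0$ for all $i\ne j$.

(iii) *No ties:* $\gamma_{ij}:=\partial_i\partial_jV^i(K^*)[Y^i,Y^j]\ne0$ for all $i\ne j$. Also, $d^i(S)\ne0$ for all $i$ and all $S\ne(\infty,\dots,\infty)$.

The number $c_{ij}$ measures the effect of player $j$'s finite horizon on player $i$. The number $\gamma_{ij}$ measures how it changes the effect of player $i$'s own horizon. Our first theorem shows that Condition 2 is almost always automatic.

**Theorem 1** (Generic single-mode convergence). *Fix the dimensions and one of the classes $\Theta$, $\Theta_0$. The games that satisfy Condition 1 but not Condition 2 form a null set. For almost every game satisfying Condition 1, $\lambda$ is a simple eigenvalue of $\Phi'(P^*)$.*

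The proof is in Appendix B. The theorem does not require (5), stability of $A$, or uniqueness of the FNE.

### 3.2 Pareto-Improving Profiles

Let $\zeta$ be uniformly distributed on $\{1\}$ if $\lambda>0$, on $\{-1,1\}$ if $\lambda<0$, and on the unit circle otherwise. Define
$$\alpha_j=\Pr\bigl[\operatorname{Re}(c_{ij}\zeta)<0\text{ for all }i\ne j\bigr],\qquad \beta_{jk}=\Pr\bigl[\operatorname{Re}(c_{jk}\zeta)<0\bigr].$$

**Theorem 2** (Improving profiles). *Suppose that Conditions 1 and 2(i)–(ii) hold.*

1. *Let $j$ and $k$ be the players with the shortest and second-shortest horizons in $T$. Outside a set of density zero, $T\in\mathcal I$ if and only if*
$$T^k<2T^j,\qquad \operatorname{Re}(c_{jk}\lambda^{T^k})<0,\qquad \operatorname{Re}(c_{ij}\lambda^{T^j})<0\ \text{ for all }i\ne j. \tag{10}$$

2. *The density of $\mathcal I$ exists, and*
$$\operatorname{dens}\mathcal I=\frac1{2N(N-1)}\sum_{j\ne k}\alpha_j\beta_{jk}\le\frac12. \tag{11}$$
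*If $\lambda\notin(0,1)$, the density is at most $1/8$.*

The proof is in Appendix C. The most short-sighted player $j$ decides whether all the others gain or lose. It loses an amount of order $|\lambda|^{2T^j}$ through its own error. It can be compensated only by the errors of the others, which have order $|\lambda|^{T^k}$. This gives the factor two in (10).

### 3.3 The Four Regimes of Two-Player Games

For two players we also determine the Pareto-optimal profiles.

**Theorem 3** (Two-player classification). *Let $N=2$, and suppose that Conditions 1 and 2 hold. Then both densities exist and are given by Table 1. Up to sets of density zero,*
$$\mathcal I=\{T^1/2<T^2<2T^1\}\ \text{ in regime (b)},\qquad \mathcal O=\{T^i>2T^j\}\ \text{ in regime (c)}.$$
*In regimes (c) and (d), no profile with sufficiently large $T_h$ is improving.*

**Table 1** The four regimes

| Regime | Description | $\operatorname{dens}\mathcal I$ | $\operatorname{dens}\mathcal O$ |
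|---|---|---|---|
| (a) | $\lambda\notin(0,1)$ | $1/8$ | $0$ |
| (b) | $\lambda\in(0,1)$, $c_{12}<0$ and $c_{21}<0$ | $1/2$ | $0$ |
| (c) | $\lambda\in(0,1)$; $c_{ij}<0<c_{ji}$ and $\gamma_{ij}<0$ for one ordering $(i,j)$; no profile in $\overline{\mathbb N}^2$ is improving | $0$ | $1/4$ |
| (d) | all other cases | $0$ | $0$ |

The proof is in Appendix D. By Theorem 1, the table covers almost every two-player game satisfying Condition 1. In such a game, if improvements exist with arbitrarily large $T_h$, then they have density at least $1/8$.

The next theorem shows that no regime is negligible and that the bound $1/2$ is sharp.

**Theorem 4** (Occurrence). *Each property below holds for almost every game in some nonempty relatively open set on which (5) holds.*

1. *Any prescribed regime of Table 1, in $\Theta$, for $N=2$ and any $n,p,m_1,m_2$.*
2. *$\operatorname{dens}\mathcal I=1/2$, in $\Theta$, for any $N\ge2$ and any dimensions.*
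3. *Regime (a), in $\Theta_0$, for $N=2$, $p\ge n\ge2$ and any $m_1,m_2$.*

The proof is in Appendix E. By item 3, improvements of positive density require neither cross control weights nor discounting.

## 4 Numerical Examples

Both examples are scalar two-player games with $B^i=C=R^{ii}=\delta^i=x_1=1$ and $D=0$. All values are exact. Here $\det H(P)=1+P^1+P^2>0$. With $\xi_i=P^i/(1+P^1+P^2)$ and $j\ne i$,
$$\mathcal K^i(P)=-A\xi_i,\qquad \Phi^i(P)=Q^i+A^2\bigl[\xi_i(1-\xi_j)+R^{ij}\xi_j^2\bigr].$$

### 4.1 A Game with Density 1/8

Take
$$A=\tfrac12,\qquad Q^1=\tfrac{369}{256},\qquad Q^2=\tfrac{351}{256},\qquad R^{12}=0,\qquad R^{21}=2.$$
The map $\Phi$ sends the nonnegative quadrant into $[1,2]^2$. On this square, the absolute row sums of $\Phi'$ are at most $F^2(1+2|R^{ij}P^j-P^i|)\le7/36$. Hence Condition 1 holds, with
$$P^*=(\tfrac32,\tfrac32),\qquad F=\tfrac18,\qquad \mathcal J=\frac1{512}\begin{bmatrix}17&-15\\15&-1\end{bmatrix}.$$
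The equation $\Phi(P)=P^*$ reduces to $(8\xi_1-3)(16\xi_1^2-2\xi_1+5)=0$ and $\xi_1(1-\xi_2)=15/64$. It forces $P=P^*$, so no iterate equals $P^*$.

Step 6 of Appendix B therefore gives (9) with $\lambda=(2+3\mathrm i)/128$. The ratio $\lambda/\bar\lambda=(-5+12\mathrm i)/13$ is not a root of unity. Both entries of an eigenvector $X$ are nonzero, and (8) gives $2E^{ij}Y^j=(\lambda-F^2)X^i$. Thus $c_{ij}\ne0$, and Theorem 2 yields $\operatorname{dens}\mathcal I=1/8$.

### 4.2 An Exceptional Game with Density One

Take $A=5/8$, $Q^1=Q^2=7/256$ and $R^{12}=R^{21}=16$. By symmetry, $P^{[k]}=(s_k,s_k)$ with $s_{k+1}=\varphi(s_k)$. The function $\varphi$ is increasing on $[0,\infty)$, and
$$\varphi(s)-s=\frac{(1-8s)^2(7-16s)}{256(1+2s)^2}.$$
Hence $s_k\uparrow1/8$, and Condition 1 holds with $F=1/2$.

The error $h_k=1/8-s_k$ satisfies $1/h_{k+1}-1/h_k\to4/5$. It follows that $K^i(t)-K^{i*}\sim1/(2t)$. Since $E^{ij}=-15/16$ and $\Sigma^i=4/3$, identity (6) gives
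$$d^i(T)=-\frac{5+o(1)}{8T^j}+O\Bigl(\frac1{(T^i)^2}\Bigr)\qquad(T_h\to\infty).$$
For every $\eta>0$, all profiles in $[\eta\ell,\ell]^2$ are improving once $\ell$ is large. Thus $\operatorname{dens}\mathcal I=1$, and Condition 1 alone does not imply the bound $1/2$.

## 5 Conclusions

For almost every zero-reference LQ game satisfying Condition 1, at most half of all horizon profiles improve on the limiting FNE. With two players the fraction is $0$, $1/8$ or $1/2$, and the fraction of Pareto-optimal profiles is $0$ or $1/4$.

These results concern the signs of cost differences at long horizons, where the differences themselves are geometrically small. They do not classify individual short profiles. We have not treated nonzero references, which the example in [3] uses, or Pareto-optimal profiles for three or more players.

## Declaration of AI Use

This paper, including its proofs, was written by an AI system.

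## References

[1] Başar T and Olsder G J, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[2] Nortmann B, Monti A, Sassano M, and Mylvaganam T, Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms, *IEEE Trans. Automat. Control*, 2024, 69.

[3] Huang S, Yang X, Mu Y, and Mei W, On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games, arXiv:2506.19565.

[4] van den Broek W A, Moving horizon control in dynamic games, CentER Discussion Paper 1999-07, Tilburg University, 1999.

[5] Saltari E, Semmler W, and Di Bartolomeo G, A Nash equilibrium for differential games with moving-horizon strategies, *Comput. Econ.*, published online 2021.

[6] Benchekroun H and Martín-Herrán G, The impact of foresight in a transboundary pollution game, *European J. Oper. Res.*, 2016, 251.

[7] Jehiel P, Limited foresight may force cooperation, *Rev. Econ. Stud.*, 2001, 68: 369–391.

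[8] Salizzoni G, Hall S, and Kamgarpour M, Bridging finite and infinite-horizon Nash equilibria in linear quadratic games, arXiv:2508.20675.

[9] Salizzoni G, Hall S, Nortmann B, and Kamgarpour M, Stability and equilibrium selection in receding horizon linear-quadratic games, arXiv:2612.03437.

[10] Akerlof G A and Yellen J L, Can small deviations from rationality make significant differences to economic equilibria?, *Amer. Econ. Rev.*, 1985, 75: 708–720.

[11] Dubey P, Inefficiency of Nash equilibria, *Math. Oper. Res.*, 1986, 11: 1–8.

[12] Bell J P and Gerhold S, The positivity set of a recurrence sequence, arXiv:math/0506398.

[13] Mumford D, *Algebraic Geometry I: Complex Projective Varieties*, Springer, 1976.

[14] Kato T, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[15] Coffman C V, Asymptotic behavior of solutions of ordinary difference equations, *Trans. Amer. Math. Soc.*, 1964, 110: 22–51.

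## Appendix A Proof of Lemma 2

Under $u_t=(K+\Delta)x_t$, expansion of the squares gives
$$y_t^\top Q^iy_t+u_t^\top R^iu_t+\delta^ix_{t+1}^\top P^ix_{t+1}-x_t^\top P^ix_t=x_t^\top\Bigl(2\sum_j(E^{ij})^\top\Delta^j+\Delta^\top M^i\Delta\Bigr)x_t.$$
Summing with weights $(\delta^i)^{t-1}/2$ and using $E^{ii}=0$ proves (6). Differentiating (6) gives (7). Differentiating (3) and (4) gives (8). ∎

## Appendix B Proof of Theorem 1

We parametrize games together with their equilibria by rational functions. This reduces genericity to a computation near one decoupled game.

**1. Equilibrium Coordinates.** Consider a game satisfying Condition 1. After removing a null set, we may assume that $Q^i\succ0$ and that $A+B\mathcal K(0)$ is invertible. Here we use that $\mathcal K(0)$ does not depend on $A$. In $\Theta$ we may also assume that all $R^{ij}\succ0$ and that $(A,C)$ is observable. In $\Theta_0$ we may assume that $C$ is injective.

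We claim that $P^{i*}$ and $F=A+BK^*$ are invertible. In $\Theta_0$ we have $P^{i*}\succeq C^\top Q^iC\succ0$. In $\Theta$, the equation $P^{i*}x=0$ and (4) imply $Gx=0$, $K^*x=0$ and $P^{i*}Fx=0$. Thus $\ker P^{i*}$ is an $A$-invariant subspace of $\ker C$, so it is trivial. If $Fx=0$, multiplying (3) by $x$ shows that $K^*x=\mathcal K(0)x$. Then $(A+B\mathcal K(0))x=0$, so $x=0$.

Let $\Omega$ be the real vector space of tuples $\omega=(F,K,G,D,Q,R,\delta,x_1)$, with symmetric weights and no sign restrictions. For $\Theta_0$, the frozen parameters are omitted. Since $K$ and $B$ have equally many entries, $\Omega$ has the same dimension as the class of games. Define rational functions of $\omega$ by solving, in order,
$$\begin{gathered}P^i=G^\top Q^iG+K^\top R^iK+\delta^iF^\top P^iF,\\ (B^i)^\top=-\bigl(R^{ii}K^i+(D^i)^\top Q^iG\bigr)(\delta^iP^iF)^{-1},\\ A=F-BK,\qquad C=G-DK.\end{gathered}$$
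The resulting map $\omega\mapsto\theta$ is smooth on its open domain, so it sends null sets to null sets. By the claim, each remaining game is the image of the point $\omega$ formed from its own limit $K^*$. We may therefore discard any null set of $\omega$.

**2. Algebraic Requirements.** In Steps 2–5, $V^i$ denotes the rational function obtained by solving the Lyapunov equation for the cost, and $K^j(\infty)=K^j$. Whenever this equation is nonsingular and the series (2) is finite, the two definitions agree by Abel's limit theorem. Consider the following requirements. Each includes the invertibility of the matrices needed to state it.

- (R1) $H(P)$ is invertible, and $x_1,Fx_1,\dots,F^{n-1}x_1$ are independent.
- (R2) List the eigenvalues of $\mathcal J$ with multiplicity. Their products over unordered pairs, with repetition allowed, are distinct and differ from $0$ and $1$.
- (R3) For a given integer $r\ge1$, the $r$th powers of the eigenvalues are distinct.
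- (R4) For every complex eigenvector $X$ of $\mathcal J$ and all $i\ne j$, both expressions in (7) are nonzero at $Y=\mathcal K'(P)X$.
- (R5) For a given $S\ne(\infty,\dots,\infty)$, we have $V^i(K(S))\ne V^i(K)$ for all $i$.

Each requirement defines a Zariski-open subset of $\Omega$. For (R2) and (R3), this follows by taking symmetric polynomials in the eigenvalues. For (R4), failure means that $\mathcal JX\wedge X=0$ and one further homogeneous equation have a common projective solution. The coefficients for which this happens form a Zariski-closed set, by the main theorem of elimination theory [13, §2C].

A nonempty Zariski-open set has null complement, and there are countably many requirements. It thus suffices to satisfy each requirement at one point.

**3. A Test Family.** Let $f_a$ be the reciprocal of the $a$th prime. The products $f_af_b$ with $a\le b$ are then distinct. Set
$$F=\operatorname{diag}(f_1,\dots,f_n),\qquad \Pi=\sum_{t\ge0}F^t\mathbf 1\mathbf 1^\top F^t=\Bigl[\frac1{1-f_af_b}\Bigr]_{a,b}\succ0.$$
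Take $\delta^i=1$, $D=0$, $Q^i=I$, $R^{ii}=I$, $R^{ij}=0$ for $j\ne i$, and $x_1=\mathbf 1$. Let the first row of $G$ be $\mathbf 1^\top$. Let the first row of $K^j$ be $-\varepsilon(v^j)^\top\Pi F$, where $v^j\in\mathbb R^n$. All other rows are zero. The extra inputs and outputs play no role, so we calculate with $p=m_j=1$.

As $\varepsilon\to0$,
$$P^i=\Pi+O(\varepsilon^2),\qquad B^j=\varepsilon v^j+O(\varepsilon^3),\qquad E^{ij}=\varepsilon(v^j)^\top\Pi F+O(\varepsilon^3)\quad(j\ne i).$$
Also $H(P)=I+O(\varepsilon^2)$ and $\Sigma^i=\Pi$, so (R1) holds. By (8),
$$(\mathcal JX)^i=FX^iF-\varepsilon^2\sum_{j\ne i}F\bigl[X^jv^j(v^j)^\top\Pi+\Pi v^j(v^j)^\top X^j\bigr]F+O(\varepsilon^4\|X\|).$$

Put $U_{ab}=e_ae_b^\top+e_be_a^\top$. At $\varepsilon=0$, the Jacobian is diagonalizable. Its eigenspace for $f_af_b$ consists of the tuples $X^i=w_iU_{ab}$ with $w\in\mathbb C^N$. The diagonal block of the $\varepsilon^2$ coefficient on this space is $-f_af_bZ(g_a+g_b)$, where
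$$g_a=\bigl(v^j_a(\Pi v^j)_a\bigr)_{j\in\mathcal N},\qquad (Z(z)w)_i=\sum_{j\ne i}z_jw_j. \tag{12}$$

Let $\Lambda=\{z:z_1>\dots>z_N>0\}$. Every $(g_1,\dots,g_n)\in\Lambda^n$ is attained by vectors $v^j$ with positive entries. Indeed, take $v^j$ to minimize $\frac12v^\top\Pi v-\sum_a(g_a)_j\log v_a$ over the positive orthant. We use such vectors in Steps 4 and 5.

For $z\in\Lambda$, the equation $\sum_jz_j/(\mu+z_j)=1$ has one root in each interval $(-z_s,-z_{s+1})$ and one positive root. These roots $\mu_1(z)<\dots<\mu_N(z)$ are the eigenvalues of $Z(z)$. They are analytic on $\Lambda$, and their eigenvectors have the nonzero entries $w_i=1/(\mu_s+z_i)$.

First-order perturbation of a semisimple eigenvalue [14, §II.2.3] now gives the eigenvalues of $\mathcal J$ as
$$\lambda_{ab,s}=f_af_b\bigl(1-\varepsilon^2\mu_s(g_a+g_b)+o(\varepsilon^2)\bigr). \tag{13}$$
Since the $\mu_s$ are simple, suitably normalized eigenvectors converge to $(w_iU_{ab})_i$.

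**4. Absence of Resonances.** We first prove that
$$\sum_s\nu_s\mu_s\text{ is affine on }\Lambda\quad\Longrightarrow\quad\nu_1=\dots=\nu_N. \tag{14}$$
By continuity, the sum is affine on the closure of $\Lambda$. Fix $1\le j<N$, and take $z=(t,\dots,t,1,\dots,1)$ with $j$ entries equal to $t>1$. Then $\mu_s=-t$ for $s<j$, and $\mu_s=-1$ for $j<s<N$. The remaining eigenvalues $\mu_j$ and $\mu_N$ solve
$$\mu^2-\bigl((j-1)t+N-j-1\bigr)\mu-(N-1)t=0.$$
Hence $\sum_s\nu_s\mu_s$ is an affine function of $t$ plus
$$\frac{\nu_N-\nu_j}2\sqrt{\bigl((j-1)t+N-j-1\bigr)^2+4(N-1)t}.$$
Comparing coefficients shows that the radicand is not the square of an affine function. Thus $\nu_j=\nu_N$, which proves (14).

Now take two different unordered pairs of labels $(ab,s)$. Let $\nu_{ab,s}$ be the multiplicity of a label in the first pair minus its multiplicity in the second. By (13), the logarithm of the ratio of the two products is
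$$\sum\nu_{ab,s}\log(f_af_b)-\varepsilon^2\sum\nu_{ab,s}\,\mu_s(g_a+g_b)+o(\varepsilon^2). \tag{15}$$

Suppose that the second sum vanishes identically on $\Lambda^n$. Taking mixed derivatives in $g_a$ and $g_b$ shows that $\sum_s\nu_{ab,s}\mu_s$ is affine for $a<b$. The remaining terms depend on separate variables, so the same holds for $a=b$. By (14), $\nu_{ab,s}$ is independent of $s$.

The coefficients sum to zero, and the positive ones sum to at most two. This forces $N=2$, with coefficient $1$ on one block $ab$ and $-1$ on another. Since the products $f_af_b$ are distinct, the first sum in (15) is then nonzero.

We may therefore choose $(g_a)$ outside finitely many proper analytic subsets of $\Lambda^n$ so that every expression (15) is nonzero for small $\varepsilon>0$. All eigenvalues tend to points of $(0,1/4]$, so (R2) holds. They are distinct and their arguments tend to zero, so (R3) holds for each fixed $r$ and small $\varepsilon$.

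**5. Requirements (R4) and (R5).** For the eigenvectors of Step 3, formula (8) gives
$$Y^j=-\varepsilon\bigl(w_j\psi^j+o(1)\bigr),\qquad \psi^j=(v^j)^\top U_{ab}F.$$
The row $\psi^j$ is nonzero and has nonnegative entries. Let $\Xi$ be the derivative of $\sum_tF^t\mathbf 1\mathbf 1^\top(F^\top)^t$ with respect to $F$ in the direction $v^i\psi^i$. Its entries are nonnegative. By (7),
$$\begin{aligned}\partial_jV^i[Y^j]&=-\varepsilon^2w_j\bigl[\psi^j\Pi F\Pi v^j+o(1)\bigr],\\ \partial_i\partial_jV^i[Y^i,Y^j]&=\varepsilon^4w_iw_j\bigl[(v^i)^\top\Pi v^j\cdot\psi^j\Pi(\psi^i)^\top+\psi^j\Xi F\Pi v^j+o(1)\bigr].\end{aligned}$$
Both brackets have positive limits. This proves (R4).

For fixed $k$, we have $P^{[k],j}=\Pi-F^k\Pi F^k+O(\varepsilon^2)$. Hence, for finite $t$,
$$K^j(t)-K^j=\varepsilon(v^j)^\top F^{t-1}\Pi F^t+O(\varepsilon^3).$$
The leading row has positive entries. In (6), each $j\ne i$ with $S^j<\infty$ therefore contributes a positive term of order $\varepsilon^2$. So does the quadratic term if $S^i<\infty$. All other contributions are $o(\varepsilon^2)$. This proves (R5).

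**6. The Riccati Orbit.** We now work at the limit of a game for which all requirements hold. For each $k$, the equality $P^{[k+1]}=P^{[k]}$ is an algebraic condition on $\theta$. It fails when $A=I/2$, $B=0$, $D=0$, $Q^i=I$ and $C\ne0$. After removing another null set, $X_k:=P^{[k]}-P^*$ is never zero. It satisfies
$$X_{k+1}=\mathcal JX_k+\mathcal R_k,\qquad \|\mathcal R_k\|=O(\|X_k\|^2).$$

By (R2), $\mathcal J$ is invertible and has simple spectrum. Applying (R2) to the products $\lambda\bar\lambda$ shows that no eigenvalue has modulus one, and that eigenvalues of equal modulus are equal or conjugate. By (R3), the argument of a nonreal eigenvalue is an irrational multiple of $\pi$.

The rest is a classical argument of Perron type; compare [15]. Use the maximum norm in an eigenbasis, and set $s_k=\sup_{l\ge k}\|X_l\|$. A coordinate of $X_k$ with eigenvalue $|\mu|>1$ equals that coordinate of $-\sum_{l\ge k}\mu^{k-l-1}\mathcal R_l$, so it is $O(s_k^2)$. The other coordinates contract up to a quadratic error. Hence $s_{k+1}\le\beta s_k+O(s_k^2)$ for some $\beta<1$. Invertibility also gives $\|X_{k+1}\|\ge c\|X_k\|$ for large $k$, with $c>0$. Thus
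$$\rho:=\limsup_k\|X_k\|^{1/k}\in(0,1).$$

Choose $\sigma\in(\rho^2,\rho)$ that is not the modulus of an eigenvalue. Then $\mathcal R_k=O(\sigma^k)$. By variation of constants, coordinates with $|\mu|<\sigma$ are $O(\sigma^k)$, and those with $|\mu|>\sigma$ equal $z_\mu\mu^k+O(\sigma^k)$. The largest modulus with $z_\mu\ne0$ must be $\rho$. Therefore
$$X_k=\operatorname{Re}(\lambda^kX)+o(|\lambda|^k)$$
for an eigenpair $(\lambda,X)$, with $X$ real if $\lambda$ is real.

This gives (9) with $Y=\mathcal K'(P^*)X/\lambda$. Requirements (R1), (R4) and (R5) give the rest of Condition 2. ∎

## Appendix C Proof of Theorem 2

**1. Cost Expansion.** Put $\rho=|\lambda|$, $\tau_i=\min_{j\ne i}T^j$, $\Delta^i=K^i(T^i)-K^{i*}$ and $\lambda^\infty=0$. As $T_h\to\infty$, identities (6) and (9) give
$$d^i(T)=\sum_{j\ne i}\operatorname{Re}(c_{ij}\lambda^{T^j})+o(\rho^{\tau_i})+\bigl(\tfrac12+o(1)\bigr)\operatorname{tr}\bigl[(\Delta^i)^\top M^i_{ii}\Delta^i\,\Sigma^i(K^*)\bigr]. \tag{16}$$
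Indeed, every quadratic term involving another player is $O(\rho^{\tau_i+T_h})$. The trace in (16) lies between two positive multiples of $\|\Delta^i\|_2^2$.

**2. Signs.** Fix $\eta>0$ and $L\in\mathbb N_+$. Call $T$ *typical* if, for all $i\ne l$,
$$\min\{T^l,\ |T^i-T^l|,\ |T^i-2T^l|\}\ge L,\qquad |\operatorname{Re}(c_{il}\lambda^{T^l})|\ge\eta\rho^{T^l}.$$
The first restriction removes a set of density zero. The sequence $(\lambda/\rho)^t$ is asymptotically distributed as $\zeta$, by periodicity or by Weyl's equidistribution theorem. Since $c_{il}\ne0$, the second restriction removes a set whose density tends to zero with $\eta$.

Take $L$ large in terms of $\eta$, and let $T$ be typical. For $i\ne j$, the term $\operatorname{Re}(c_{ij}\lambda^{T^j})$ determines the sign in (16). For player $j$, the term $\operatorname{Re}(c_{jk}\lambda^{T^k})$ determines the sign if $T^k\le2T^j-L$.

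Suppose instead that $T^k\ge2T^j+L$. Since $|\partial_jV^k[\Delta^j]|\ge\eta\rho^{T^j}/2$, the trace in (16) is at least a fixed positive multiple of $\eta^2\rho^{2T^j}$. The other terms are $O(\rho^{2T^j+L})$, so $d^j(T)>0$. Thus (10) is exact on typical profiles. Letting $\eta\to0$ proves item 1.

**3. Counting.** Draw $T$ uniformly from $\{1,\dots,\ell\}^N$. The pairs $(T^i/\ell,(\lambda/\rho)^{T^i})$ are independent. By equidistribution on subintervals, each converges in law to a uniform variable on $[0,1]$ paired with an independent copy of $\zeta$. The boundaries of the events in (10) have limiting probability zero.

Among $N$ independent uniform variables, the ratio of the smallest to the second smallest is uniform on $[0,1]$. By symmetry, a given ordered pair $(j,k)$ holds these two positions, with ratio above $1/2$, with probability $1/(2N(N-1))$. The sign conditions contribute the independent factors $\alpha_j$ and $\beta_{jk}$. This proves (11). If $\lambda\notin(0,1)$, then $\alpha_j\le1/2$ and $\beta_{jk}=1/2$, which gives the bound $1/8$. ∎

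## Appendix D Proof of Theorem 3

**1. Improving Profiles.** For $N=2$, formula (11) reads $\operatorname{dens}\mathcal I=\beta_{12}\beta_{21}/2$. This gives the values in Table 1, and (10) gives the set $\mathcal I$ in regime (b). If $\lambda\in(0,1)$, expansion (16) becomes
$$d^i(T)=(c_{ij}+o(1))\lambda^{T^j}+(h_i+o(1))\lambda^{2T^i},\qquad j\ne i, \tag{17}$$
where $h_i>0$ because $Y^i\ne0$. In regimes (c) and (d) some $c_{ij}$ is positive, so no profile with large $T_h$ is improving.

**2. Reduction to Opposite Signs.** An improving profile dominates every $T$ with large $T_h$, because $d^i(T)\to0$. If $\lambda\in(0,1)$ and $c_{12},c_{21}>0$, then $(\infty,\infty)$ dominates every finite $T$ with large $T_h$. In both cases $\operatorname{dens}\mathcal O=0$.

After relabeling, it remains to treat the case in which $\lambda\in(0,1)$, $c_{21}<0<c_{12}$, and no profile is improving. We show that $\gamma_{21}$ decides the outcome.

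The cost (2) is a sum of nonnegative continuous functions of $K$. Hence $\max_id^i$ is lower semicontinuous on the compact space $\overline{\mathbb N}^2$. By Condition 2(iii), it is positive except at $(\infty,\infty)$. It is therefore bounded away from zero on each set $\{S:S_h\le T_0\}$. Consequently, if $S$ dominates $T$ and $T_h\to\infty$, then $S_h\to\infty$, and (17) applies to both profiles.

Choose $L\ge1$ with
$$h_1\lambda^{L-2}<c_{12},\qquad c_{12}\lambda^L<h_1(\lambda^{-2}-1).$$
We assume below that $T_h$ is large. The strip $|T^2-2T^1|<L$ has density zero and can be ignored.

**3. The Region $T^2\le2T^1-L$.** Let $S=(T^1-1,\infty)$. By (17),
$$\begin{aligned}d^1(S)&=(h_1+o(1))\lambda^{2T^1-2}<(c_{12}+o(1))\lambda^{2T^1-L}\le d^1(T),\\ d^2(S)&=(c_{21}+o(1))\lambda^{T^1-1}<(c_{21}+o(1))\lambda^{T^1}\le d^2(T).\end{aligned}$$
Thus $T$ is dominated.

**4. The Region $T^2\ge2T^1+L$.** Here
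$$d^1(T)\le(h_1+c_{12}\lambda^L+o(1))\lambda^{2T^1},\qquad d^2(T)=(c_{21}+o(1))\lambda^{T^1}.$$
Suppose that $S$ dominates $T$. By (17), $S^1<T^1$ would give $d^1(S)>d^1(T)$, and $S^1>T^1$ would give $d^2(S)>d^2(T)$. Hence $S^1=T^1$. Then $S^2<2T^1$ would give $d^1(S)>d^1(T)$. So only profiles $(T^1,t)$ with $t\ge2T^1$ can dominate $T$.

For such $t$, we have $K^2(t)-K^2(t+1)=(1-\lambda)\lambda^t(Y^2+o(1))$. On the segment between the two gain profiles,
$$K-K^*=\lambda^{T^1}\bigl(\operatorname{col}(Y^1,0)+o(1)\bigr).$$
Since $\partial_2V^2(K^*)=0$, the mean value theorem gives, uniformly in $t$,
$$\begin{aligned}d^1(T^1,t)-d^1(T^1,t+1)&=(1-\lambda)\lambda^t(c_{12}+o(1)),\\ d^2(T^1,t)-d^2(T^1,t+1)&=(1-\lambda)\lambda^{t+T^1}(\gamma_{21}+o(1)).\end{aligned}$$

If $\gamma_{21}>0$, then $(T^1,T^2+1)$ dominates $T$, and $\operatorname{dens}\mathcal O=0$. If $\gamma_{21}<0$, the two costs are strictly monotone in opposite directions for $2T^1\le t\le\infty$. Then $T$ is Pareto optimal. This region has density $1/4$, which completes the proof. ∎

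## Appendix E Proof of Theorem 4

**1. Persistence of the Leading Mode.** Let $\theta_0$ satisfy (5) strictly, and suppose that its Jacobian has spectral radius $\rho_0\in(0,1)$. Choose $\sigma\in(\rho_0^2,\rho_0)$ above all smaller eigenvalue moduli. We claim that, uniformly for $\theta$ near $\theta_0$,
$$X_k(\theta)=\mathcal J(\theta)^kX(\theta)+O(\sigma^k). \tag{18}$$
Here $X(\theta)$ is continuous and lies in the spectral subspace for moduli above $\sigma$.

By Lemma 1, the iteration converges uniformly near $\theta_0$, so $P^*$ and $\mathcal J$ are continuous. Choose $\beta\in(\rho_0,\sqrt\sigma)$ and a norm with $\|\mathcal J(\theta_0)\|<\beta$. On a smaller neighborhood, $\|X_{k+1}\|\le\beta\|X_k\|$ beyond a fixed index. Thus $\mathcal R_k=O(\sigma^k)$ uniformly. Let $\mathsf P$ be the projection onto the spectral subspace above. Variation of constants gives (18) with
$$X(\theta)=\mathsf PX_0+\sum_{k\ge0}\mathcal J^{-k-1}\mathsf P\mathcal R_k,$$
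where the inverse is taken on that subspace. The series converges uniformly, which proves the claim.

Suppose that the subspace belongs to one simple positive eigenvalue $\lambda$. Then the sequences $\lambda^{-k}X_k$ and $\lambda^{-t}(K^j(t)-K^{j*})$ converge uniformly in $\theta$. They are therefore continuous in $\theta$ uniformly in $k$ and $t$.

**2. Scalar Games.** Take
$$A=\tfrac12,\quad B^i=\varepsilon,\quad C=x_1=R^{ii}=1,\quad D=0,\quad Q^i=\frac1{\delta^i}-\frac14,\quad R^{ij}=r_{ij}\in\{0,2\}.$$
For small $\varepsilon\ge0$, (5) holds strictly. At $\varepsilon=0$ we have $X^i_k=-(\delta^i/4)^k/\delta^i$. The implicit function theorem gives
$$\delta^iP^{i*}=1+O(\varepsilon^2),\qquad F=\tfrac12+O(\varepsilon^2),\qquad E^{ij}=\tfrac\varepsilon2(1-r_{ij})+O(\varepsilon^3).$$

For regime (a), take $N=2$, $\delta^1=\delta^2=1$ and $(r_{12},r_{21})=(0,2)$. By (8),
$$\mathcal J=F^2I+\frac{\varepsilon^2}2\begin{bmatrix}0&-1\\1&0\end{bmatrix}+O(\varepsilon^4).$$
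The eigenvalues are nonreal for small $\varepsilon>0$. Step 1, applied at $\varepsilon=0$, gives $X\ne0$.

For the other cases, take $\delta^1=1$ and $\delta^j=1/2$ for $j\ge2$. Step 1 gives a simple real leading eigenvalue $\lambda\to1/4$, with $X\to-e_1$. Hence $Y^1=(2+o(1))\varepsilon$, and $Y^j=o(\varepsilon)$ for $j\ge2$. With $\hat X=X/\lambda$, equations (8) read
$$Y^j=-\varepsilon\delta^j\Bigl(F\hat X^j+\varepsilon P^{j*}\sum_lY^l\Bigr),\qquad (\lambda-\delta^jF^2)\hat X^j=2\sum_{l\ne j}E^{jl}Y^l.$$
Eliminating $\hat X^j$ gives
$$Y^j=\varepsilon^2\bigl(2r_{j1}-3+o(1)\bigr)Y^1,\qquad j\ge2.$$
By (7), $c_{ij}$ has the sign of $(1-r_{ij})Y^j$. We use three choices.

- If all $r_{ij}=2$, then all $c_{ij}<0$. These are the signs for regime (b), and for density $1/2$ with any $N$.
- If $N=2$ and $(r_{12},r_{21})=(2,0)$, then $c_{12},c_{21}>0$. These signs give regime (d).
- If $N=2$ and $r_{12}=r_{21}=0$, then $c_{12}<0<c_{21}$. Also, (7) shows that $\gamma_{12}$ is a positive multiple of $Y^1Y^2<0$. These are the signs for regime (c).

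In the last case we must also exclude all improving profiles. By Step 1, $\lambda^{-k}X_k$ is bounded, and its first entry tends to $-1$ uniformly in $k$ as $\varepsilon\to0$. Since $\mathcal K^1(P)=-\varepsilon P^1/(2+2\varepsilon^2\sum_j\delta^jP^j)$, we obtain
$$K^1(t)-K^{1*}=\varepsilon\bigl(\tfrac12+o(1)\bigr)\lambda^{t-1}$$
uniformly in $t$. Fix a small $\varepsilon>0$. As $E^{21}>0$ and $\Sigma^2\ge1$,
$$\inf_{S:\,S^1<\infty}\lambda^{-S^1}\operatorname{tr}\bigl[(E^{21})^\top\bigl(K^1(S^1)-K^{1*}\bigr)\Sigma^2(K(S))\bigr]>0. \tag{19}$$
The quadratic term in (6) is nonnegative, so (19) implies $d^2(S)\ge0$ for every $S$.

**3. Open Sets in Every Dimension.** Fix one of these scalar games with small $\varepsilon>0$. Pad $A$, $B^i$, $C$ and $x_1$ with zeros, and replace the scalar weights by the same multiples of identity matrices. The inequalities (5) remain strict. By (8), the Jacobian gains only zero eigenvalues.

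Apply Step 1 at this game. Nearby, the leading term of $X_k$ stays nonzero, and $\lambda$ stays nonreal or positive, respectively. In the positive case, the strict signs of $c_{ij}$ and $\gamma_{12}$ established above persist. Inequality (19) also persists, by the last statement of Step 1 and the uniform closed-loop bound in Lemma 1. Almost every game in the neighborhood satisfies Condition 2, with $\lambda$ and $Y$ read from this leading term. Theorems 2 and 3 now give items 1 and 2.

**4. The Standard Class.** Use the test family of Appendix B with $N=2$, $v^1=e_1$ and $v^2=e_1-2e_2$. For small $\varepsilon$, (5) holds strictly. At $\varepsilon=0$ we have $\|\Pi\|_2\le\bar M/2$, so by Lemma 1 the constructed fixed point is $P^*$ for small $\varepsilon$.

The derivation of (12) did not use positivity of the $v^j$, and it gives $g_1=(4/3,-16/15)$. Hence $Z(2g_1)$ has nonzero imaginary eigenvalues. The two leading eigenvalues of $\mathcal J$, which are near $1/4$, are therefore nonreal for small $\varepsilon>0$.

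At $\varepsilon=0$, the matrix $X_k^i=-F^k\Pi F^k$ has the $(1,1)$ entry $-\frac43\,4^{-k}$. Step 1 thus gives $X\ne0$ for small $\varepsilon$. Applying Step 1 again at a fixed small $\varepsilon>0$, together with Theorem 1, shows that regime (a) holds almost everywhere on a neighborhood in $\Theta_0$. ∎
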